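\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RA}{\mathrm{RA}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\Kpost}{\mathcal{K}_{\mathrm{post}}}

\begin{document}
\title{A Timestamp Proof of the Shared-History Theorem for Repeated Dwell Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that must revisit a station within several time windows needs some
memory of its earlier visits. Sun et al.\ showed that, in discrete time, one
index and one capped run length suffice when the windows are known in advance,
have a common predicate and dwell length, and may share visits. We give a
shorter proof. At its deadline, a window has been served exactly when the
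latest completed visit began no earlier than the window opened. The index is
therefore the rank of one timestamp, and the whole task is a time-varying
upper bound on that rank. The argument neither orders right endpoints nor
merges sets of served windows, and it applies unchanged to nested windows.
We also reprove, at their original strength, the two feedback theorems built
on this state: the scalar threshold for one task type, and completion from a
winning start with a safe past on a verified motion library. The proof of
completion needs no order on monitor states.
\end{abstract}

\section{Introduction}\label{sec:intro}
A robot takes readings at a station, and each reading needs several
consecutive samples. A supervisor holds a list of windows, each of which must
contain the start of a reading. When the deadline of a window arrives, the
supervisor asks when the last finished reading began. That reading cannot have
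begun too late, since it is already finished. If it began too early, so did all
the others. One answer thus decides the window, and the same question works
for every window on the list. Table~\ref{tab:run} follows the answer along a
short run.

We use this observation to reprove the results of Sun, Yang, Yao, Xue, Fu and
Zhou~\cite{sun}, in their setting. Time is discrete, the finitely many windows
are given before execution, and one reading may count for several windows.
Windows with the same predicate and dwell length form a task type. Their main
theorem says that, after redundant windows are removed and until a deadline
is missed, the served windows of a type form a suffix of the list. The boundary
of this suffix and a capped run length then decide every continuation. Their
proof follows the served set and shows that each new reading extends it
without leaving a gap.

Our first step is to define the boundary without reference to served windows.
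It is the number of windows that open after the latest finished reading began.
This number exists on every history, including failed ones, and its update is
a running minimum. The task only asks it to stay below a fixed staircase.
Second, we carry this description into the feedback game. For one type, the
running minimum gives the threshold recursion. For any number of types,
completion from a winning start follows because extra true samples cannot
spoil a reading. Third, we list which steps of the earlier proof disappear and
which remain. Theorems~\ref{thm:history}--\ref{thm:feedback} are due
to~\cite{sun} and keep their numbers. Our contribution is their proof, which
assumes no result from that paper or elsewhere.

\begin{table}[t]
\centering
\caption{Two-sample readings and start windows $I_0=[4,9]$, $I_1=[2,3]$,
$I_2=[0,9]$. The redundant $I_2$ is kept on purpose. The task holds because
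$c_k\le e_k$ throughout. A dash stands for $-\infty$.}
\label{tab:run}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lccccccccccc@{}}
\toprule
Sample $k$ & 0&1&2&3&4&5&6&7&8&9&10\\
\midrule
Bit $\beta(k)$ & 0&0&1&1&0&0&1&1&0&0&0\\
Run $r_k$ & 0&0&1&2&0&0&1&2&0&0&0\\
Timestamp $\tau_k$ & --&--&--&2&2&2&2&6&6&6&6\\
Rank $c_k$ & 3&3&3&1&1&1&1&0&0&0&0\\
Bound $e_k$ & 3&3&3&3&1&1&1&1&1&1&0\\
\bottomrule
\end{tabular}
\end{table}

\section{Latest Visits and Feedback Completion}\label{sec:theory}

\subsection{What a deadline checks}
There are $G$ task types. Each has a bit signal $\beta$, an integer
$\ell\ge0$ and a finite list of nonempty integer windows $[a,b]$. The list may
be empty and endpoints may be negative. We omit the type index $g$ where
possible. An integer $s$ is a \emph{witness} if
$\beta(s)=\dots=\beta(s+\ell)=1$, and it \emph{completes} at $s+\ell$. The
window objective is that, in every type,
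\begin{equation}\label{eq:task}
 \text{every window contains a witness.}
\end{equation}
A window is \emph{served} at $k$ if it contains a witness completed by $k$.
Its \emph{deadline} is $b+\ell$. A history, meaning the bits up to some sample
$k$, has \emph{failed} if a window with deadline at most $k$ is unserved.
Otherwise it is \emph{live}. Any witness in a window completes by the
deadline, so failure is permanent. Fix $H\ge0$ no earlier than any deadline.
Then \eqref{eq:task} says that the history is live at $H$.

\emph{Removal} deletes repeated copies of a window and every window that
strictly contains another of its type. List the retained windows as
$I_i=[a_i,b_i]$, $0\le i<M$, with $a_0\ge\dots\ge a_{M-1}$. Put $d_i=b_i+\ell$
and
\begin{align*}
 n(s)&=\#\{i:a_i>s\},\\
 e_k&=\min(\{i:d_i\le k\}\cup\{M\}).
\end{align*}
Both functions are nonincreasing, and $e_H=0$. By the ordering, $a_i\le s$ is
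equivalent to $n(s)\le i$.

Recording begins at a sample $L\le0$ no later than any $a_i$. Let $r_k$ be the
number of consecutive recorded ones ending at $k$, capped at $\ell+1$. Let
$\tau_k$ be the largest witness $s\ge L$ completed by $k$, or $-\infty$ if there
is none. Its \emph{rank} is
\[
 c_k=n(\tau_k).
\]
The rank never increases with time, and $(c_{L-1},r_{L-1})=(M,0)$.

\begin{lemma}[Latest witness]\label{lem:latest}
On any history and for $k\le d_i$, the window $I_i$ is served at $k$ if and
only if $c_k\le i$.
\end{lemma}
\begin{IEEEproof}
Every witness completed by $k$ is at most $k-\ell\le b_i$. Hence one of them
lies in $I_i$ exactly when $\tau_k\ge a_i$, that is, when $n(\tau_k)\le i$.
\end{IEEEproof}

The \emph{state} $q(h)$ of a history $h$ ending at $k$ is $\bot$ if $h$ has
failed. Otherwise it is the tuple of pairs $(c_k,r_k)$, one per type. For a
pair $(c,r)$ at time $k$ and a next bit $\sigma$, define
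\begin{equation}\label{eq:update}
\begin{gathered}
 r'=\sigma\cdot\min(r+1,\ell+1),\qquad c'=\min(c,m),\\
 m=\begin{cases}n(k+1-\ell),&r'=\ell+1,\\ \infty,&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
For a vector $\sigma$ of bits, $\Gamma_{k+1}(q,\sigma)$ applies
\eqref{eq:update} to every type. It returns $\bot$ if $q=\bot$ or if some type
has $c'>e_{k+1}$.

\begin{theorem}[Shared history~\cite{sun}]\label{thm:history}
(a) Removal changes neither failure at any sample nor the truth of
\eqref{eq:task}.

(b) A history is live at $k$ if and only if every type has $c_t\le e_t$ for all
$t\le k$. In that case the served retained windows of a type are those with
indices $c_k,\dots,M-1$.

(c) Every history $h$ ending at $k\ge L-1$ has
$q(h\sigma)=\Gamma_{k+1}(q(h),\sigma)$. Thus $k$ and $q(h)$ determine which
continuations satisfy \eqref{eq:task}. There are at most
$1+\prod_g(M_g+1)(\ell_g+2)$ states, counting $\bot$.
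\end{theorem}
\begin{IEEEproof}
(a) A deleted window contains a retained one. If the larger is due and
unserved, so is the smaller. Conversely, retained windows belong to the
original list. Failure is therefore unchanged at every sample, including $H$.

(b) By Lemma~\ref{lem:latest} at the deadlines, the history is live exactly
when $c_{d_i}\le i$ for all $d_i\le k$. As the rank never increases, this says
that $c_t\le i$ whenever $d_i\le t\le k$, or equivalently that $c_t\le e_t$ for
all $t\le k$. On a live history, a window with $d_i\le k$ is served and has
$i\ge e_k\ge c_k$. Any other window is served exactly when $i\ge c_k$, again by
the lemma.

(c) The only recorded witness that can complete at $k+1$ is $s=k+1-\ell$, and
it does so exactly when $r_{k+1}=\ell+1$. The new rank is then
$n(\max(\tau_k,s))=\min(c_k,n(s))$. So \eqref{eq:update} holds on every history,
and (b) gives the failure test. A continuation satisfies \eqref{eq:task}
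exactly when iterating $\Gamma$ up to $H$ avoids $\bot$. The count follows from
$0\le c\le M$ and $0\le r\le\ell+1$.
\end{IEEEproof}

\subsection{Feedback game with a bound on the rank}
The bits now come from the state $x$ of a disturbed system, through a vector
$\beta(x)$ with one entry per type. There are also sampled safety
requirements, and $H$ is chosen to cover their times. A \emph{library} has
finitely many regions $P_\rho$, $\rho\in\mathcal R$, and a set $\Kpost$ of
permitted final regions. The flag $\RA_k(\rho)$ guarantees that all of $P_\rho$
meets the state constraints and the safety requirements of time $k$.

Each region has a finite set $A(\rho)$ of edges. An edge $\kappa$ carries an
admissible control law on $P_\rho$ and a finite nonempty list of branches
$(\rho_j,\sigma_j)$, $j\in\Succ(\kappa)$. A successor $x^+$ \emph{matches}
branch $j$ if $x^+\in P_{\rho_j}$ and $\sigma_j\le\beta(x^+)$ componentwise. The
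library is \emph{verified} if, under the law of each edge, every possible
successor of every state of its region matches one of its branches.

The formal domain $Q_k$ consists of all tuples of integer pairs with
$0\le c\le e_k$ and $0\le r\le\ell+1$, whether or not a history produces them.
In $Q_H$ every $c$ is zero. The state $\bot$ always loses. A state in $Q_H$ wins
at $\rho$ exactly when $\RA_H(\rho)$ holds and $\rho\in\Kpost$. For $0\le k<H$
and $q\in Q_k$,
\begin{multline}\label{eq:game}
 \Win_k(\rho,q)=\RA_k(\rho)\ \land\\
 \bigvee_{\kappa\in A(\rho)}\ \bigwedge_{j\in\Succ(\kappa)}
 \Win_{k+1}\bigl(\rho_j,\Gamma_{k+1}(q,\sigma_j)\bigr).
\end{multline}
An edge is \emph{certified} if $\RA_k(\rho)$ and its conjunction both hold.

For one type, define thresholds backward in time. Let $T_{H,\rho}(r)$ be $0$ if
$\RA_H(\rho)$ holds and $\rho\in\Kpost$, and $-1$ otherwise. Given $k<H$ and
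$r$, let $r'_j$ and $m_j$ be the values in \eqref{eq:update} for the bit
$\sigma_j$. They do not depend on $c$. With $t_j=T_{k+1,\rho_j}(r'_j)$, set
\begin{align}
 p_j&=\begin{cases}e_k,&m_j\le t_j,\\ t_j,&m_j>t_j,\end{cases}
 \label{eq:branch}\\
 T_{k,\rho}(r)&=\max_{\kappa\in A(\rho)}\ \min_{j\in\Succ(\kappa)}p_j .
 \label{eq:sweep}
\end{align}
The value is $-1$ instead if $\RA_k(\rho)$ fails or $A(\rho)$ is empty.

\begin{theorem}[Single-type threshold~\cite{sun}]\label{thm:threshold}
Let $G=1$. A formal state $(c,r)\in Q_k$ wins at $\rho$ if and only if
$c\le T_{k,\rho}(r)$. For $k<H$, a maximizing edge in \eqref{eq:sweep} is
certified for all these $c$ at once. Given tables of $n$, $e$ and $\RA$, the
recursion uses
\[
 O\Bigl((\ell+2)\Bigl((H+1)|\mathcal R|
   +H\sum_\kappa|\Succ(\kappa)|\Bigr)\Bigr)
\]
arithmetic operations and stores $O((H+1)|\mathcal R|(\ell+2))$ thresholds and
edges.
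\end{theorem}
\begin{IEEEproof}
We prove the equivalence and the bound $T_{k,\rho}(r)\le e_k$ by backward
induction. Both hold at $H$. For $k<H$ we have $t_j\le e_{k+1}\le e_k$, which
gives the bound. It also shows that $c'\le t_j$ already excludes failure. Hence
branch $j$ wins exactly when $\min(c,m_j)\le t_j$, and for $c\le e_k$ this is
$c\le p_j$. When $\RA_k(\rho)$ holds, an edge is thus certified exactly when
$c\le\min_jp_j$. This proves the equivalence and the claim on maximizers. For
each time and each of the $\ell+2$ runs, the recursion spends constant work per
region and per branch. It keeps one threshold and at most one edge per region.
\end{IEEEproof}

The Appendix checks that \eqref{eq:update} and \eqref{eq:branch} agree with the
formulas of~\cite{sun} on the whole formal domain. It also checks that
\eqref{eq:game} agrees there with the game on explicit sets of windows.

\begin{theorem}[Feedback completion~\cite{sun}]\label{thm:feedback}
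Let $G$ be arbitrary and the library verified. Write $h_k$ for the actual bit
history. Assume that the safety requirements before time $0$ were met, that
$x_0\in P_{\rho_0}$ and that $\Win_0(\rho_0,q(h_0))=1$. At each $k<H$ apply any
certified edge, and take $\rho_{k+1}$ from any of its branches matched by
$x_{k+1}$. For every admissible disturbance sequence these choices exist, and
$\Win_k(\rho_k,q(h_k))=1$ for $0\le k\le H$. All safety requirements hold, each
original window is served by its own deadline, and $\rho_H\in\Kpost$.
\end{theorem}
\begin{IEEEproof}
Equation~\eqref{eq:game} also holds for $q=\bot$, because failure is absorbing
and branch lists are nonempty. Expand it up to time $H$ using
Theorem~\ref{thm:history}(c). This writes $\Win_k(\rho,q(h))$ as an AND/OR
formula in constants and statements ``$hw$ satisfies \eqref{eq:task}''. The
shape of the formula, its constants and its label words $w$ do not depend on
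$h$. Changing a zero of $h$ to a one destroys no witness, so it cannot turn a
win into a loss.

Now suppose $x_k\in P_{\rho_k}$, $k<H$, and $q(h_k)$ wins at $\rho_k$. A
certified edge exists by \eqref{eq:game}, and a matching branch exists by
verification. For any such branch $j$, the state $q(h_k\sigma_j)$ wins at
$\rho_j$. Since $\sigma_j\le\beta(x_{k+1})$, so does $q(h_{k+1})$. The
supposition therefore persists up to $H$. It gives $\RA_k(\rho_k)$ for all
$0\le k\le H$, and hence safety. At $H$ it gives $\rho_H\in\Kpost$ and a live
history, which has missed no original deadline.
\end{IEEEproof}

\section{Using the Timestamp}\label{sec:use}
\emph{Nested windows.} Apart from Theorem~\ref{thm:history}(a), the proofs use
only that the left endpoints are sorted and are at least $L$. They apply to
any such list, with $M$ its length. Removal makes $M$ smaller and may shorten
the record, but correctness does not depend on it. Table~\ref{tab:run} runs the
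monitor on a list with a redundant window.

\emph{Fixed clock offsets.} For the windows $I_i=[a-i,b-i]$, $0\le i\le D$, the
definitions give
\begin{align*}
 c_k&=\min\bigl(D+1,\max(0,a-\tau_k)\bigr),\\
 e_k&=\min\bigl(D+1,\max(0,b+\ell-k)\bigr).
\end{align*}
Theorem~\ref{thm:history}(b) then becomes the suffix-coverage theorem that
\cite{sun} proves separately for this family, with its boundary in closed form.

\emph{Windows announced during execution.} Sun et al.\ caution that their
compressed state may be insufficient once the list changes. For example, take
$\ell=0$ and the window $[0,5]$. The histories $100$ and $110$ on samples
$0,1,2$ both have state $(0,0)$, yet only the second serves a new window
$[1,5]$. A controller that stores the timestamp avoids this loss.

\begin{corollary}[Added windows]\label{cor:added}
After sample $k$ of a live history, add to a type finitely many windows with
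left endpoints at least $L$ and deadlines later than $k$. The history remains
live. The new pair of that type is $(\tilde n(\tau_k),r_k)$, where $\tilde n$ is
the rank function of the new list.
\end{corollary}
\begin{IEEEproof}
No added window is due, and neither $\tau_k$ nor $r_k$ depends on the windows.
\end{IEEEproof}
The game must be solved again for the new list, and the new state may lose.

\section{Related Work}\label{sec:related}
The task model, the pair $(c,r)$, the library game and the three theorems come
from Sun et al.~\cite{sun}. We know of no other earlier proof of these
theorems. Theirs uses the fact that a point meets consecutive members of a
family of non-nested intervals, which is also a tool for geometric hitting
sets~\cite{liu}. Yu et al.~\cite{yu} index feasible sets by the subformulas
still owed. Here the set still owed is read off from a number defined
beforehand.

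The ideas behind Lemma~\ref{lem:latest} are familiar in monitoring. Maler,
Ni\v{c}kovi\'c and Pnueli~\cite{maler} postpone a bounded future formula until
it can be evaluated as a past formula, and use this for controller synthesis.
Under that translation an eventuality over $[a,b]$ becomes a look back over
$[0,b-a]$; see also~\cite{rtamt}. A clock for the last occurrence of an event
is the event-recording clock of Alur, Fix and Henzinger~\cite{alur}. Monitors
for general past intervals keep sets of time points~\cite{ulus}. Here each
window is postponed to its own deadline. Every look back then begins at the
present, so one clock answers for all windows of a type.

Backward induction and the transfer of a policy from a finite abstraction to
a plant are standard; see~\cite{reissig} for the latter. The order on states
in~\cite{sun} also supports an antichain solver in the style of~\cite{dewulf}.
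That order remains useful for computation, although
Theorem~\ref{thm:feedback} does not require it.

\section{Comparison of the Proofs}\label{sec:compare}

\subsection{What does the timestamp save?}
In Appendix~A of~\cite{sun}, the boundary has a meaning only after the served
set is known to be a suffix. Its update then needs a second argument. The
windows containing a new witness are shown to form an index interval. An
endpoint identity shows that this interval touches the old suffix, and an
induction identifies the monitor with the served set. The rank needs none of
these steps. The first is even false in Table~\ref{tab:run}, where the witness
$6$ lies in $I_0$ and $I_2$ but not in $I_1$. Table~\ref{tab:steps} lists the
changes.

\begin{table}[t]
\centering
\caption{Steps of the full proofs in~\cite{sun} and their replacements.}
\label{tab:steps}
\begin{tabular}{@{}p{0.55\columnwidth}p{0.38\columnwidth}@{}}
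\toprule
Earlier step & Here\\
\midrule
Right endpoints decrease after removal & Not used\\[2pt]
A witness serves an index interval & Not used\\[2pt]
A gap in the served set forces expiry & Lemma~\ref{lem:latest}\\[2pt]
Adjacency identity, union with the old suffix, and induction on samples &
The rank of a maximum is the minimum of the ranks\\[2pt]
Order on states, monotonicity of $\Gamma$, and upward closure of winning sets &
An extra one destroys no witness\\
\bottomrule
\end{tabular}
\end{table}

\subsection{What stays the same?}
The earlier proof is already elementary, and we keep three of its steps. They
are the containment argument for removal, the passage from AND/OR to minimum
and maximum, and the forward induction along the executed trajectory. One
inequality from the adjacency identity reappears in our Appendix. It serves
only to compare our update with the earlier formula and with explicit sets.
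The proofs in Section~\ref{sec:theory} do not depend on that comparison.

\section{Scope and Conclusion}\label{sec:scope}
For windows that may share visits, a repeated dwell task is an upper bound on
the rank of the latest completed visit. The suffix property, the compact
monitor and the single-type threshold follow from this description. The
argument does not cover obligations that each consume a visit, and several
types still require the joint game. We have not revisited the predecessor
formulas, the predictive controller or the experiments of~\cite{sun}. As in
that paper, the physical guarantee concerns the sampled model on which the
library was verified.

\appendix[Explicit Sets and the Earlier Formulas]
Fix a type and a time $k$. Put $s=k+1-\ell$, $J=\{i:s\in I_i\}$ and
$U_c=\{0,\dots,c-1\}$, and let $\min\varnothing=\infty$.

\begin{lemma}[One explicit step]\label{lem:explicit}
If $0\le c\le e_k$, then $U_c\setminus J=U_{\min(c,n(s))}$ and
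$\min(c,\min J)=\min(c,n(s))$.
\end{lemma}
\begin{IEEEproof}
An index $i<c\le e_k$ has $d_i>k$, so $b_i\ge s$. It therefore lies in $J$
exactly when $a_i\le s$, that is, when $i\ge n(s)$. This is the first identity.
For the second, take the least nonnegative integer missing from each side of
the first.
\end{IEEEproof}

\paragraph{The update}
When $r'=\ell+1$, the rule in~\cite{sun} replaces $c$ by $\min(c,\min J)$, and
otherwise it keeps $c$. Its run update and failure test are the same as ours.
By the lemma it equals $\Gamma_{k+1}$ on all of $Q_k$.

\paragraph{The explicit game}
A monitor that stores the set of unserved windows deletes $J$ when a witness
completes. By the lemma it moves from $U_c$ to $U_{c'}$. It fails when $U_{c'}$
contains an index with $d_i\le k+1$, which means $c'>e_{k+1}$. It accepts at
$H$ when the set is empty. The explicit game from $(U_c,r)$ thus has the same
transitions and final values as \eqref{eq:game} from $(c,r)$, for every formal
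state and in every type.

\paragraph{The branch value}
In~\cite{sun} the value of a branch is $-1$ if $t_j=-1$. It is $e_k$ if
$r'_j=\ell+1$ and $\min J\le t_j$, and it is $\min(e_k,t_j)$ otherwise. Since
$t_j\le e_k$, the first and third cases both return $t_j$. If $t_j=e_k$, that
formula and \eqref{eq:branch} both return $e_k$. If $t_j<e_k$, the lemma with
$c=e_k$ shows that $\min J\le t_j$ exactly when $n(s)\le t_j$. The two
recursions therefore compute the same thresholds and the same maximizing edges.

\end{document}
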